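# A Fully Polynomial Approximation Scheme for the NTK Separation Margin

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to compute the separation margin $\gamma$ of $n$ labeled points under the neural tangent kernel (NTK) of a two-layer ReLU network. The known $(1\pm\varepsilon)$-approximation uses a convex network of width $O((\varepsilon\delta\gamma)^{-2}\ln(n/\varepsilon))$, where $\delta$ is the failure probability. This can be exponential in the input length. We give a fully polynomial randomized approximation scheme (FPRAS), with no assumption on the margin, the dimension, or the distances between points. We also give a polynomial-time initialization of width $O(\varepsilon^{-2}n\ln(n/\delta))$, independent of $\gamma$ and of the dimension. It preserves the margins of all $2^n$ labelings and all eigenvalues of the NTK matrix up to $1\pm\varepsilon$. Both results come from sampling neurons along a minimum spanning tree of the data. Three data examples give matching limits: 1) our width is optimal for independent importance sampling; 2) our improved width bound for Gaussian initialization is tight; 3) computing $\gamma$ to exponentially small relative error is #P-hard.

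## 1 INTRODUCTION

The NTK separation margin $\gamma$ governs the known bounds on the width, training time and test error of two-layer ReLU classifiers (Ji and Telgarsky, 2020; Munteanu et al., 2022). To use these bounds on a dataset, one needs the value of $\gamma$. It is defined by optimizing over an infinitely wide network, whose neurons can have exponentially many activation patterns.

The paper *NTK with Convex Two-Layer ReLU Networks* (Anonymous, n.d.) gave the first general approximation algorithm. By its Theorem 6.2, for $\delta\le\varepsilon$, a convex network with

$$m\ge C(\varepsilon\delta\gamma)^{-2}\ln(n/\varepsilon) \tag{1}$$

Gaussian neurons has margin $(1\pm\varepsilon)\gamma$ with probability $1-\delta$. This algorithm is only pseudo-polynomial. Three points in the plane with $L$-bit coordinates can have $\gamma=2^{-\Omega(L)}$, and we show that Gaussian sampling then needs exponentially many neurons. The margin is decided by thin cones that a Gaussian rarely hits. Our main finding is that, for every dataset, it is enough to oversample $n-1$ explicit wedges.

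**Related work** Munteanu et al. (2022) retain a constant fraction of the margin with $O(\gamma^{-2}\log n)$ Gaussian neurons. They also show that $n$ points can require width $\Omega(n)$. Theorem 4.2 of (Anonymous, n.d.) reproduces the margin and the NTK matrix exactly in dimension $d$, but with $O(n^{d-1})$ weighted neurons. Kim and Pilanci (2024) approximate a different quantity, the regularized training objective, within a logarithmic factor under assumptions on the data. We know of no earlier polynomial-time relative approximation of $\gamma$ for arbitrary data.

Leverage score sampling of random features was studied by Avron et al. (2017), and for the NTK by Lee et al. (2020). Our sample count for the kernel matrix is the unregularized case of their argument. What we add there is a sampler whose cost does not depend on the conditioning of the matrix. In comparison, Zandieh et al. (2021) use a number of step-function features inversely proportional to the ridge parameter.

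For the margin we use Lewis weights (Lewis, 1978; Talagrand, 1990) in the block form of Jambulapati et al. (2023) and Manoj and Ovsiankin (2023). We compute them with the iteration of Cohen and Peng (2015). These algorithms read an explicit list of summands. Our list is exponentially long, and its coefficients are Gaussian volumes of cones.

The jump of a ReLU gradient across a hyperplane is a familiar tool (Du et al., 2019). Closest to our use of it, Becchetti et al. (2026) cross a single hyperplane by a Gaussian perturbation. They obtain full feature rank at width $O(\theta^{-1}(n+\ln(1/\delta)))$ for data with angular separation $\theta$, and show that $\theta^{-1}\ln(1/\delta)$ is necessary. We bound the total jump of a whole cluster, so no separation inside the cluster is needed.

## 2 PRELIMINARIES ON NEURAL NETWORKS

**Convex two-layer ReLU networks** The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, with labels $y\in\{-1,1\}^n$. Repeated and antipodal points are allowed. A convex, or gated, network (Fiat et al., 2019; Mishkin et al., 2022) has fixed orientations $v_j$, fixed coefficients $\rho_j\ge0$ and trainable weights $w_j$. It computes

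$$f(V,W,\rho,x)=\sum_{j=1}^m\rho_j\langle x,w_j\rangle\mathbf 1[\langle x,v_j\rangle>0].$$

We write $\mu$ for the standard Gaussian measure and $\mathbb E_z$ for expectation over $z\sim\mu$. Pointwise statements about $z$ are meant almost everywhere. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Separation margin and kernel matrix** The infinite-width and finite-width margins are

$$\gamma(y)=\max_{\|\bar v(\cdot)\|\le1}\min_i y_i\,\mathbb E_z\langle\bar v(z),x_i\rangle\mathbf 1[\langle x_i,z\rangle>0],\qquad \gamma_V(y)=\max_{\|w_j\|\le1}\min_i y_if(V,W,\rho,x_i).$$

Let $A(z)\in\mathbb R^{d\times n}$ have columns $x_i\mathbf 1[\langle x_i,z\rangle>0]$. The kernel matrices are $H=\mathbb E_zA^\top A$ and $H_V=\sum_j\rho_jA(v_j)^\top A(v_j)$. The first has the closed form $H_{ij}=\langle x_i,x_j\rangle(\pi-\arccos\langle x_i,x_j\rangle)/(2\pi)$. Define the seminorms

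$$N(a)=\mathbb E_z\|A(z)a\|,\qquad N_V(a)=\sum_j\rho_j\|A(v_j)a\|.$$

With $\Delta$ the probability simplex and $\circ$ the entrywise product, we have

$$\gamma(y)=\min_{p\in\Delta}N(y\circ p),\qquad\gamma_V(y)=\min_{p\in\Delta}N_V(y\circ p). \tag{2}$$

To see this, average $\bar v$ over each of the finitely many cones on which $A$ is constant. Then replace $\min_i$ by $\min_{p\in\Delta}$ and apply the minimax theorem.

**Initialization with a density** Let $h>0$ satisfy $\mathbb E_zh=1$. An *$h$-initialization* draws $v_1,\dots,v_m$ independently from $h\,d\mu$ and sets $\rho_j=1/(mh(v_j))$. Gaussian initialization is the case $h=1$.

### 2.1 CONTRIBUTIONS AND ROADMAP

We make three contributions.

1) We give an FPRAS for $\gamma$ (Theorem 5.1). Its dependence on $1/\varepsilon$ cannot be made polylogarithmic unless #P has randomized polynomial-time algorithms (Theorem 6.3).

2) We replace the width (1) by

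$$O\Big(\varepsilon^{-2}\min\big\{\,n\ln(n/\delta),\ \ \gamma^{-2}\ln n+\gamma^{-1}\ln(1/\delta)\,\big\}\Big)$$

using one initialization that does not see the labels (Theorem 5.2). The first bound covers all labelings and the NTK spectrum at once. The second also holds for Gaussian initialization.

3) We show that the first bound is optimal among $h$-initializations that serve all labelings. The second is optimal for Gaussian initialization when $n\ge C(\varepsilon\gamma)^{-4}$ (Theorems 6.1 and 6.2).

The sections state the results, and the appendices prove them in the same order.

- Section 3 constructs the wedge density and bounds the influence of a neuron.
- Section 4 turns such bounds into sampling guarantees.
- Section 5 gives the approximation results.
- Section 6 gives the lower bounds.

## 3 WEDGES AND A MINIMUM SPANNING TREE

When $z$ crosses the hyperplane $x_i^\perp$, the vector $A(z)a$ jumps by $\pm a_ix_i$. The jumps of nearby points can cancel. The first lemma shows that the total jump of an isolated cluster is always visible in $N(a)$.

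**Lemma 3.1.** *Let $u_i\in\{x_i,-x_i\}$ for $i\in[n]$, let $S\subseteq[n]$, and let $0<\alpha\le\pi/2$. Suppose every $u_i$ with $i\in S$ has angle at least $\alpha$ to every $u_j$ with $j\notin S$ and to every $-u_j$ with $j\in[n]$. Then for all $a\in\mathbb R^n$, the vector $b=\sum_{i\in S}a_iu_i$ satisfies*

$$\alpha\|b\|\le48\pi n^2N(a),\qquad\alpha\|b\|^2\le96\pi n^3\,a^\top Ha.$$

Let $T$ be a minimum spanning tree on $[n]$ for the edge lengths $\phi_{ij}=\arccos|\langle x_i,x_j\rangle|$. Root it at $1$, and let $k^-$ be the parent of $k$. Choose $u_i=\pm x_i$ so that $\langle u_k,u_{k^-}\rangle\ge0$ on every edge. Set $\Omega_1=\mathbb R^d$, and for $k\neq1$ define the wedge

$$\Omega_k=\{z:\operatorname{sgn}\langle u_k,z\rangle\ne\operatorname{sgn}\langle u_{k^-},z\rangle\}.$$

Write $\mu_k=\mu(\Omega_k)$, so that $\mu_1=1$ and $\mu_k=\phi_{kk^-}/\pi$ otherwise. With $I=\{k:\mu_k>0\}$, the *wedge density* is

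$$q(z)=\frac1{|I|}\sum_{k\in I}\frac{\mathbf 1[z\in\Omega_k]}{\mu_k}\ \ge\ \frac1n.$$

To sample from $q\,d\mu$, pick $k\in I$ uniformly and draw a Gaussian conditioned on $\Omega_k$. For a wedge, the condition only restricts the polar angle in the plane of $u_k,u_{k^-}$ to two arcs.

**Theorem 3.2.** *For every dataset and every $a\in\mathbb R^n$,*

$$\|A(z)a\|\le49n^4q(z)\,N(a),\qquad\|A(z)a\|^2\le200n^6q(z)\,a^\top Ha.$$

Thus, after reweighting by $1/q$, the contribution of a neuron exceeds its mean by at most a factor polynomial in $n$. No geometric parameter of the data appears.

## 4 SAMPLING THE SEPARATION MARGIN AND THE NTK

The matrix $A(z)$ vanishes on $\ker H$. We restrict it to $\mathcal E=(\ker H)^\perp$, which has dimension $r\le n$. For a positive definite $M$ on $\mathcal E$, define

$$\omega_M(z)=\sqrt{\operatorname{tr}(AM^{-1}A^\top)},\qquad\Psi(M)=\mathbb E_z\frac{A^\top A}{\omega_M},\qquad\tau(z)=\operatorname{tr}(AH^{-1}A^\top),$$

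with the convention $0/0=0$. The function $\tau$ is the leverage score. The fixed point of $\Psi$ gives the block Lewis weights.

**Lemma 4.1.** *The map $\Psi$ has a unique positive definite fixed point $M_*$. With $\omega_*=\omega_{M_*}$,*

$$\mathbb E_z\omega_*=\mathbb E_z\tau=r,\qquad\omega_*\le49n^4r\,q,\qquad\tau\le200n^6r\,q.$$

**Lemma 4.2.** *Let $\varepsilon,\delta\in(0,1/2)$. For an $h$-initialization, each conclusion below holds with probability at least $1-\delta$.*

1. *If $\omega_*\le\kappa h$ and $m\ge C\varepsilon^{-2}\kappa\ln(n/\delta)$, then $|N_V(a)-N(a)|\le\varepsilon N(a)$ for all $a\in\mathbb R^n$.*
2. *If $\tau\le\kappa h$ and $m\ge C\varepsilon^{-2}\kappa\ln(n/\delta)$, then $(1-\varepsilon)H\preceq H_V\preceq(1+\varepsilon)H$.*
3. *Fix $y$ with $\gamma=\gamma(y)>0$. If $h\ge1/4$ and $m\ge C\varepsilon^{-2}(\gamma^{-2}\ln n+\gamma^{-1}\ln(1/\delta))$, then $|\gamma_V(y)-\gamma|\le\varepsilon\gamma$.*

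## 5 APPROXIMATION RESULTS

The wedge density meets the first condition of Lemma 4.2 with $\kappa=49n^5$. This leaves a convex program of polynomial size and gives our main result.

**Theorem 5.1.** *There is a randomized algorithm that takes labeled rational unit vectors of total bit length $L$ and parameters $\varepsilon,\delta\in(0,1/2)$, and outputs $\hat\gamma$ with*

$$\Pr\big[(1-\varepsilon)\gamma\le\hat\gamma\le(1+\varepsilon)\gamma\big]\ge1-\delta.$$

*It uses $\operatorname{poly}(L,1/\varepsilon,\ln(1/\delta))$ bit operations. The case $\gamma=0$ is included.*

For a network of nearly linear width, we use $q$ twice. A pilot sample from $q$ approximates $M_*$. Rejection sampling from $q$ then draws from a mixture of Gaussian, Lewis and leverage densities. In the next theorem, a *real operation* is an arithmetic step, a comparison, an elementary function evaluation, or a uniform random draw.

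**Theorem 5.2.** *From the unlabeled data and $\delta\in(0,1/2)$, a randomized procedure constructs an $h$-initialization such that, for every $\varepsilon\in(0,1/2)$, the following hold.*

1. *If $m\ge C\varepsilon^{-2}n\ln(n/\delta)$, then with probability at least $1-\delta$,*
$$|\gamma_V(y)-\gamma(y)|\le\varepsilon\gamma(y)\ \text{ for all }y\in\{-1,1\}^n,\qquad(1-\varepsilon)H\preceq H_V\preceq(1+\varepsilon)H.$$
2. *Fix $y$ with $\gamma=\gamma(y)>0$. If $m\ge C\varepsilon^{-2}(\gamma^{-2}\ln n+\gamma^{-1}\ln(1/\delta))$, then $|\gamma_V(y)-\gamma|\le\varepsilon\gamma$ with probability at least $1-\delta$. This also holds for Gaussian initialization.*

*Both statements remain true after rescaling $\rho$ to sum to one. The rescaled network is computed with $m\cdot\operatorname{poly}(n,d,\ln(1/\delta))$ real operations in expectation.*

## 6 THREE DATA EXAMPLES

**A short arc and the optimal width** Let $n\ge3$ and $0<\theta\le1/(2n)$, and put $x_i=(\cos i\theta,\sin i\theta)$. For even $k<n$, let $y^k$ be the labeling that is negative only at $k$.

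**Theorem 6.1.** *Each $y^k$ has margin $\gamma=\theta/(\pi(1+\cos\theta))$. For $\varepsilon\le1/4$ and $\delta\le c$, the following hold.*

1. *Any weighted network with $\gamma_V(y^k)>0$ for all $k$ has $m\ge\lfloor(n-1)/2\rfloor$.*
2. *Let $n\ge9$. If an $h$-initialization achieves $\gamma_V(y^k)\ge(1-\varepsilon)\gamma$ simultaneously for all $k$ with probability $1-\delta$, then $m\ge c\varepsilon^{-2}n\ln(n/\delta)$.*
3. *If Gaussian initialization achieves $\gamma_V(y^2)\ge(1-\varepsilon)\gamma$ with probability $1-\delta$, then $m\ge c\varepsilon^{-2}\gamma^{-1}\ln(1/\delta)$.*

Taking $n=3$ and $\tan(\theta/2)=2^{-L}$ gives the example from the introduction.

**Two noisy clusters and Gaussian initialization** Let $n$ be even, and let $e,e',e_1,\dots,e_n$ be orthonormal. Put $y_i=(-1)^i$ and $x_i=(e+y_i\beta e'+e_i)/\sqrt{2+\beta^2}$.

**Theorem 6.2.** *Let $0<\varepsilon,\beta\le c$ and $n\ge(\varepsilon\beta)^{-4}$. Then $\beta/4\le\gamma\le3\beta$. If $\varepsilon^{-2}\le m\le c(\varepsilon\gamma)^{-2}\ln n$, then Gaussian initialization has $\gamma_V<(1-\varepsilon)\gamma$ with probability at least $1/2$.*

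Widths below $\varepsilon^{-2}$ are excluded by Theorem 6.1(3), applied to three points that are repeated to fill a dataset of size $n$. So for small $\varepsilon,\delta,\gamma$ and $n\ge C(\varepsilon\gamma)^{-4}$, the worst-case Gaussian width is $\Theta(\varepsilon^{-2}(\gamma^{-2}\ln n+\gamma^{-1}\ln(1/\delta)))$.

**A perturbed cross-polytope and high precision** The last example encodes $\mathbb E|\sum_is_i\xi_i|$, for random bits $\xi_i$, in the margin. Expectations of this kind are known to be #P-hard (Gopalan et al., 2015). The work lies in forcing the minimizer in (2).

**Theorem 6.3.** *Given labeled rational unit vectors and an integer $b$ in unary, it is #P-hard to compute $\hat\gamma$ with $|\hat\gamma-\gamma|\le2^{-b}\gamma$.*

## 7 CONCLUSION

The NTK separation margin is #P-hard to compute to high precision, but it has an FPRAS on all inputs. The dependence of the width on $1/\gamma$ is unavoidable for Gaussian initialization and disappears under wedge sampling. Our polynomials have high degree, and Theorem 5.1 uses the ellipsoid method instead of gradient descent. Improving the exponents in Theorem 3.2 would speed up both algorithms. We do not know whether a deterministic scheme exists.

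## A WEDGES AND A MINIMUM SPANNING TREE

For any choice of $u_i=\pm x_i$, put $\sigma_i(z)=\operatorname{sgn}\langle u_i,z\rangle$. Then

$$A(z)a=\ell+\tfrac12\sum_ia_iu_i\sigma_i(z),\qquad\ell=\tfrac12\sum_ia_ix_i=\mathbb E_zA(z)a. \tag{3}$$

By Jensen's inequality, $\|\ell\|\le N(a)$ and $\|\ell\|^2\le a^\top Ha$.

*Proof of Lemma 3.1.* Let $z,z'$ be independent standard Gaussians, and put $z(t)=z\cos t+z'\sin t$ for $t\in\mathbb R/2\pi\mathbb Z$. Each $z(t)$ has law $\mu$. For a unit vector $u$, let $t_u$ be the time at which $\langle u,z(t)\rangle$ turns from negative to positive. By (3), $G(t)=A(z(t))a$ is a step function. Index $i$ contributes a jump $a_iu_i$ at $t_{u_i}$ and a jump $-a_iu_i$ at $t_{-u_i}$.

We first separate the jump times. Let $s=\alpha/(12n^2)$, and let $u,u'$ have angle $\phi\ge\alpha$. The circular distance between $t_u$ and $t_{u'}$ is the angle between the planar Gaussians $\zeta_u=(\langle u,z\rangle,\langle u,z'\rangle)$ and $\zeta_{u'}$. For $\phi=\pi$ this distance is $\pi$.

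For $\phi<\pi$, write $\zeta_{u'}=\zeta_u\cos\phi+\xi\sin\phi$ with an independent standard Gaussian $\xi$, and rotate so that $\zeta_u=(R,0)$. A distance below $s$ forces

$$|\xi_2|<(R\cot\phi+\xi_1)\tan s\le(R/\alpha+|\xi_1|)\tan s.$$

Conditioning on $R$ and $\xi_1$ bounds the probability of this by $(1/\alpha+2/\pi)\tan s\le3s/\alpha$.

The hypothesis involves at most $2n^2$ pairs. So with probability at least $1/2$, the set $Q=\{t_{u_i}:i\in S\}$ has distance at least $s$ from all $t_{u_j}$ with $j\notin S$ and from all $t_{-u_j}$. On this event, the function $\chi(t)=(1-\operatorname{dist}(t,Q)/s)_+$ equals $1$ on $Q$ and $0$ at all other jump times. Integration by parts on the circle gives

$$b=\int\chi\,dG=-\int\chi'(t)G(t)\,dt.$$

Since $|\chi'|\le1/s$ and $\int|\chi'|^2\le2n/s$, on this event we have

$$\|b\|\le\frac1s\int\|G\|\,dt,\qquad\|b\|^2\le\frac{2n}s\int\|G\|^2\,dt.$$

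Taking expectations gives $\|b\|/2\le2\pi N(a)/s$ and $\|b\|^2/2\le4\pi n\,a^\top Ha/s$. ∎

*Proof of Theorem 3.2.* Since $T$ is minimal, every edge on the tree path from $i$ to $j$ has length at most $\phi_{ij}$. We use this twice.

First, $\angle(u_i,-u_j)\ge\pi/n$ for all $i,j$. Indeed, if this angle is $\beta<\pi/2$, then $\phi_{ij}=\beta$. The triangle inequality along the path gives $\pi-\beta=\angle(u_i,u_j)\le(n-1)\beta$.

Second, let $T_k$ be the subtree rooted at $k$. If $i\in T_k$ and $j\notin T_k$, then $\angle(u_i,u_j)\ge\phi_{ij}\ge\pi\mu_k$.

So for every $k\in I$, including the root, Lemma 3.1 applies with $S=T_k$ and $\alpha=\pi\mu_k/n$. For $b_k=\sum_{i\in T_k}a_iu_i$ it gives

$$\mu_k\|b_k\|\le48n^3N(a),\qquad\mu_k\|b_k\|^2\le96n^4a^\top Ha.$$

Telescoping each $\sigma_i$ along its path to the root turns (3) into

$$A(z)a=\ell+\tfrac12b_1\sigma_1+\tfrac12\sum_{k\ne1}b_k(\sigma_k-\sigma_{k^-}).$$

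Edges of length zero contribute nothing. Hence

$$\|A(z)a\|\le\|\ell\|+\sum_{k\in I}\|b_k\|\mathbf 1[z\in\Omega_k].$$

The first claim follows from $1\le\sum_{k\in I}\mathbf 1[z\in\Omega_k]/\mu_k\le nq(z)$. For the second, Cauchy–Schwarz gives $\|A(z)a\|^2\le(n+1)\cdot97n^4\cdot nq(z)\,a^\top Ha$. ∎

## B SAMPLING THE SEPARATION MARGIN AND THE NTK

We use two concentration results.

**Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Let $\Sigma$ be the average of $m$ i.i.d. positive semidefinite $r\times r$ matrices of norm at most $R$. Then $\mathbb E\|\Sigma\|\le2\|\mathbb E\Sigma\|+R\ln(r)/m$. If $\mathbb E\Sigma$ is the identity and $0<\varepsilon<1$, then $\Pr[\|\Sigma-\mathbb E\Sigma\|>\varepsilon]\le2re^{-\varepsilon^2m/(3R)}$.

**Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_F\frac1m\sum_jF(v_j)$ for i.i.d. $v_j$, where $F$ ranges over a separable class of centered functions with $|F|\le\kappa$ and variance at most $\kappa$. With probability at least $1-e^{-t}$, we have $Z\le2\mathbb EZ+C(\sqrt{\kappa t/m}+\kappa t/m)$.

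*Proof of Lemma 4.1.* The positive definite matrices form a complete metric space under

$$D(M,M')=\min\{t\ge0:e^{-t}M\preceq M'\preceq e^tM\}.$$

If $D(M,M')=t$, then $\omega_M$ and $\omega_{M'}$ agree within a factor $e^{t/2}$. So $\Psi$ is a $\frac12$-contraction and has a unique fixed point.

Change coordinates on $\mathcal E$ so that $M_*=\mathrm{Id}$; we call these *Lewis coordinates*. Then $\omega_*=\|A\|_F$ and $\mathbb E_z[A^\top A/\omega_*]=\mathrm{Id}$. Taking the trace gives $\mathbb E_z\omega_*=r$. Moreover,

$$\|a\|\le N(a)\le\sqrt r\,\|a\|. \tag{4}$$

The left inequality follows from $\|a\|^2=\mathbb E_z[\|Aa\|^2/\omega_*]\le\|a\|N(a)$. The right one is Cauchy–Schwarz.

Apply the first bound of Theorem 3.2 to an orthonormal basis and sum the squares. By (4), this gives $\omega_*\le49n^4rq$. Summing the second bound over an $H$-orthonormal basis gives $\tau\le200n^6rq$. Finally, $\mathbb E_z\tau=\operatorname{tr}(H^{-1}H)=r$. ∎

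*Proof of Lemma 4.2.* For part 2, apply the matrix Chernoff bound to $H^{-1/2}A^\top AH^{-1/2}/h$. These matrices have mean $\mathrm{Id}$ and norm at most $\tau/h\le\kappa$.

For parts 1 and 3, put $B_j=A(v_j)/h(v_j)$. Let $\mathcal T\subseteq\{a:N(a)=1\}$ be a compact set on which $\|B_ja\|\le\kappa$. Then $\|B_ja\|$ has mean $1$ and variance at most $\kappa$. With independent standard Gaussians $g_j\in\mathbb R^d$, define

$$G=\frac1m\sum_jB_j^\top g_j,\qquad\mathcal G=\mathbb E\sup_{a\in\mathcal T}\langle G,a\rangle.$$

For either sign, symmetrization with scalar standard Gaussians $\eta_j$ gives

$$\mathbb E\sup_{\mathcal T}\pm(N_V(a)-1)\le\sqrt{2\pi}\,\mathbb E\sup_{\mathcal T}\frac1m\sum_j\eta_j\|B_ja\|\le\sqrt{2\pi}\,\mathcal G.$$

The last step is the Sudakov–Fernique comparison, which applies because $\big|\|B_ja\|-\|B_ja'\|\big|\le\|B_j(a-a')\|$. By Talagrand's inequality, $\sup_{\mathcal T}|N_V-1|\le\varepsilon$ with probability $1-\delta$ whenever

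$$\mathcal G\le c\varepsilon\qquad\text{and}\qquad m\ge C\varepsilon^{-2}\kappa\ln(2/\delta). \tag{5}$$

*Part 3.* In the original coordinates, take $\mathcal T=\{a\in\mathbb R^n:y\circ a\ge0,\ N(a)=1\}$. By (2), $\|a\|_1\le1/\gamma$ on $\mathcal T$, so we may take $\kappa=4/\gamma$. Given $V$, each coordinate of $G$ is a centered Gaussian of variance at most $16/m$. Therefore $\mathcal G\le\mathbb E\|G\|_\infty/\gamma\le C\gamma^{-1}\sqrt{\ln(n)/m}$. Thus (5) holds, and (2) gives the claim.

*Part 1.* Use Lewis coordinates and take $\mathcal T=\{a\in\mathcal E:N(a)=1\}$. We have $\|B_j\|_F\le\kappa$, and $\|a\|\le1$ on $\mathcal T$ by (4).

Given $V$, the vector $G$ has covariance $\Sigma/m$, where $\Sigma=\frac1m\sum_jB_j^\top B_j$. Since $\mathbb E\Sigma=\mathbb E_z[A^\top A/h]\preceq\kappa\,\mathrm{Id}$, the matrix Chernoff bound gives $\mathbb E\|\Sigma\|\le2\kappa+\kappa^2\ln(n)/m\le3\kappa$. Gaussian expectations of convex functions increase with the covariance. So for a standard Gaussian $g\in\mathbb R^r$,

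$$\mathcal G\le\sqrt{3\kappa/m}\ \mathbb E_g\sup_{\mathcal T}\langle g,a\rangle.$$

Put $R=\|A(z)g\|/\omega_*(z)$ and $t=1+\sqrt{2\ln n}$. For $a\in\mathcal T$ we have $\|Aa\|\le\omega_*$, and so

$$\langle g,a\rangle=\mathbb E_z\frac{\langle Ag,Aa\rangle}{\omega_*}\le\mathbb E_z\big[R\|Aa\|\big]\le t+\mathbb E_z\big[(R-t)_+\omega_*\big].$$

For fixed $z$, the function $R$ is $1$-Lipschitz in $g$ with mean at most $1$. Gaussian concentration gives $\mathbb E_g(R-t)_+\le\int_{t-1}^\infty e^{-u^2/2}du\le1/n$. Hence $\mathbb E_g\sup_{\mathcal T}\langle g,a\rangle\le t+1$ and $\mathcal G\le C\sqrt{\kappa\ln(n)/m}$, so (5) holds. The claim extends to $\mathbb R^n$ because $N$ and, almost surely, $N_V$ vanish on $\ker H$. ∎

## C APPROXIMATION RESULTS

*Proof of Theorem 5.1.* Use a $q$-initialization with $m=\lceil C\varepsilon^{-2}n^5\ln(n/\delta)\rceil$. By Lemmas 4.1 and 4.2(1) and by (2), we have $|\gamma_V-\gamma|\le\varepsilon\gamma/8$ with probability $1-\delta/2$. It remains to sample and to optimize in finite precision.

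*Sampling.* The tree and the signs $u_i$ are found exactly by comparing rationals. A nonzero $\phi_{ij}$ is at least $\sqrt{1-\langle x_i,x_j\rangle^2}\ge2^{-O(L)}$. Hence $q\le2^{O(L)}$, and

$$\Pr\big[|\langle x_i,v_j\rangle|\le2^{1-b}\big]\le2^{O(L)-b}.$$

Each $v_j$ is an explicit elementary function of the data and of $O(d)$ uniform variables. Outside an event of probability $2^{-b}$, it can be computed within distance $2^{-b}$ in time $\operatorname{poly}(L,b)$. With $b=C(L+\ln(mn/\delta))$, the computed activation patterns all agree with those of the exact sample with probability $1-\delta/2$.

The patterns determine $A(v_j)$ and, together with the $\mu_k$, the coefficients $\rho_j$. We round each $\rho_j$ to a rational with relative error $\varepsilon/8$. By (2), this changes $\gamma_V$ by a factor in $1\pm\varepsilon/8$.

*Optimization.* Solve the rational linear program

$$\bar\gamma=\min_{p\in\Delta}\sum_j\rho_j\|A(v_j)(y\circ p)\|_1.$$

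Its value has polynomial bit length, and $\bar\gamma/d\le\gamma_V\le\bar\gamma$. If $\bar\gamma=0$, output $0$. Otherwise compute $\min_{p\in\Delta}N_V(y\circ p)$ within additive error $\varepsilon\bar\gamma/(8d)$. The ellipsoid method does this in polynomial time, since it minimizes a convex function with a polynomial-time evaluation oracle over a simplex in time polynomial in the input length and the number of accuracy bits (Grötschel et al., 1988, Section 4.3). The three relative errors combine to at most $\varepsilon$. ∎

*Proof of Theorem 5.2.* *Pilot sample.* Draw $z_1,\dots,z_{m_0}$ from $q\,d\mu$ with $m_0=\lceil Cn^5\ln(n/\delta)\rceil$. On $\mathcal E$, define

$$\hat\Psi(M)=\frac1{m_0}\sum_l\frac{A(z_l)^\top A(z_l)}{q(z_l)\,\omega_M(z_l)},\qquad M_0=\frac1{m_0}\sum_l\frac{A(z_l)^\top A(z_l)}{q(z_l)^2},$$

and iterate $M_{t+1}=\hat\Psi(M_t)$.

This construction commutes with changes of coordinates, so we analyze it in Lewis coordinates. The summands of $\hat\Psi(M_*)$ have mean $\mathrm{Id}$ and norm at most $\omega_*/q\le49n^5$. By the matrix Chernoff bound, with probability $1-\delta/4$,

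$$D(\hat\Psi(M_*),M_*)\le1/4. \tag{6}$$

Assume (6). Then $\hat\Psi$ preserves positive definiteness and, like $\Psi$, is a $\frac12$-contraction. Hence $D(M_{t+1},M_*)\le D(M_t,M_*)/2+1/4$.

The starting point satisfies $M_0\preceq49n^5\hat\Psi(M_*)\preceq98n^5\,\mathrm{Id}$. By $\|Aa\|\le\omega_*\|a\|$ and Cauchy–Schwarz, it also satisfies

$$\tfrac12\|a\|^2\le a^\top\hat\Psi(M_*)a\le\|a\|\sqrt{a^\top M_0a},$$

so $M_0\succeq\mathrm{Id}/4$. After $O(\ln n)$ iterations we therefore have a matrix $M$ with $D(M,M_*)\le1$. In particular, $\omega_*/2\le\omega_M\le2\omega_*$.

*Final density.* Put $\tilde h=1+\omega_M/r+\tau/r$ and $h=\tilde h/\mathbb E_z\tilde h$. Since $\mathbb E_z\tilde h\le4$,

$$h\ge1/4,\qquad\omega_*\le8nh,\qquad\tau\le4nh.$$

Both statements now follow from Lemma 4.2 and (2). The Gaussian case is Lemma 4.2(3) with $h=1$.

The sum $\sum_j\rho_j$ is an average of independent variables in $[0,4]$ with mean $1$. By Hoeffding's inequality, it lies in $1\pm\varepsilon/4$ with probability $1-\delta/4$ under either width condition. So rescaling $\rho$ only affects $C$. The rescaled coefficients are proportional to $1/\tilde h(v_j)$, so they can be computed without knowing $\mathbb E_z\tilde h$.

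*Cost.* Lemma 4.1 gives $\tilde h\le300n^6q$. Draw $z$ from $q\,d\mu$ and accept it with probability $\min\{1,\tilde h(z)/(300n^6q(z))\}$. Under (6), an accepted draw has law $h\,d\mu$. Since $\tilde h\ge1$, the expected number of trials per neuron is at most $300n^6$, even if (6) fails. If $M_0$ is singular, we fall back to Gaussian initialization. All remaining steps are matrix computations of polynomial size, using the closed form of $H$. ∎

## D THREE DATA EXAMPLES

### D.1 A SHORT ARC

We use three known facts.

- If $Y\sim\operatorname{Bin}(m,p)$ with $p,\eta\le1/2$ and $\eta^2mp\ge3$, then $\Pr[Y\le(1-\eta)mp]\ge e^{-9\eta^2mp}$ (Klein and Young, 2015).
- A sum of $l$ independent nonnegative variables of mean $1$ is less than $l+1$ with probability at least $1/13$ (Feige, 2006).
- Multinomial counts satisfy $\Pr[Y_k>t_k\text{ for all }k]\le\prod_k\Pr[Y_k>t_k]$, by negative association (Joag-Dev and Proschan, 1983).

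*Proof of Theorem 6.1.* Let $D_k$ be the set of $z$ that activate exactly one of $x_{k-1},x_{k+1}$. The active points always form a prefix or a suffix of the arc. So the $K=\lfloor(n-1)/2\rfloor$ sets $D_k$ are disjoint. Each has measure $2\theta/\pi$.

*The margin.* Let $a$ have entries $(1,-2\cos\theta,1)/(2+2\cos\theta)$ at positions $k-1,k,k+1$, and zeros elsewhere. Since $x_{k-1}+x_{k+1}=2\cos\theta\,x_k$, we have $\|A(z)a\|=\mathbf 1[z\in D_k]/(2+2\cos\theta)$. With $\rho(D_k)=\sum_{j:v_j\in D_k}\rho_j$, equation (2) gives

$$\gamma(y^k)\le\frac{\mu(D_k)}{2+2\cos\theta},\qquad\gamma_V(y^k)\le\frac{\rho(D_k)}{2+2\cos\theta}. \tag{7}$$

We show that the first bound is an equality. Let $p\in\Delta$, $S=\sum_iy^k_ip_ix_i$, and $P_i=\sum_{l\le i}p_lx_l$. Each nonempty proper prefix or suffix is the active set with probability $\theta/(2\pi)$. All points are active with probability at least $0.4$.

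On the prefix ending at $k-1$, its complement, and the prefix ending at $k-2$, the values of $\|A(z)(y^k\circ p)\|$ sum to at least

$$2\|P_{k-1}\|+\|P_{k-2}\|-\|S\|\ \ge\ 2\sum_{l<k}p_l-\|S\|.$$

Here we projected onto $x_{k-1}$ and used $\cos(n\theta)\ge2/3$. The same argument applies to the right of $k$. Hence

$$N(y^k\circ p)\ge0.4\|S\|+\frac\theta\pi\big(1-p_k-\|S\|\big).$$

Also, $\|S\|\ge-\langle S,x_k\rangle\ge1-(1+\cos\theta)(1-p_k)$, so $1-p_k\ge1/(1+\cos\theta)-\|S\|$. Since $2\theta/\pi\le0.4$, we get $N(y^k\circ p)\ge\theta/(\pi(1+\cos\theta))$.

*The width.* By (7), $\gamma_V(y^k)/\gamma\le\rho(D_k)/\mu(D_k)$. This proves part 1.

Let $\pi_k=\int_{D_k}h\,d\mu$, and suppose that $K'$ indices have $\pi_k\le\pi_0\le1/2$. For such an index, let $Y_k$ count the orientations in $D_k$, and put $\Lambda=m\pi_k$. Let $E_k$ be the event that $Y_k=0$ or $Y_k+1\le(1-\varepsilon)\Lambda$.

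If $\Lambda<12$, then $\Pr[Y_k=0]\ge e^{-24}$. Otherwise apply the binomial bound with $\eta=\max\{2\varepsilon,\sqrt{3/\Lambda}\}$, for which $(1-\eta)\Lambda+1\le(1-\varepsilon)\Lambda$. In both cases,

$$\Pr[E_k]\ge x:=\exp(-27-36\varepsilon^2m\pi_0).$$

By negative association, some $E_k$ occurs with probability at least $\frac12\min\{1,K'x\}$.

Condition on which set contains each $v_j$, and pick an index for which $E_k$ occurs. For $v_j\in D_k$, the variables $\pi_k/(\mu(D_k)h(v_j))$ are independent with mean $1$. Their sum is $\Lambda\rho(D_k)/\mu(D_k)$. By Feige's bound, $\rho(D_k)<(1-\varepsilon)\mu(D_k)$ with conditional probability at least $1/13$. Therefore

$$\delta\ge\tfrac1{26}\min\{1,K'x\}.$$

For part 2, take $\pi_0=2/K$ and $K'\ge K/2$. For part 3, take $K'=1$ and $\pi_0=2\theta/\pi\le4\gamma$. Solving for $m$ gives both claims. ∎

### D.2 TWO NOISY CLUSTERS

*Proof of Theorem 6.2.* Write $z=(s,t,\zeta_1,\dots,\zeta_n)$ in the given basis. Point $i$ is active when $s+y_i\beta t+\zeta_i>0$. Let $\Phi$ be the standard normal distribution function, and put $\nu=(2+\beta^2)^{-1/2}$. For $\lambda\in[1/2,1]$, define

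$$P=\frac{\Phi(s+\lambda\beta t)-\Phi(s-\lambda\beta t)}{2\beta},\qquad R=\frac{\Phi(s+\lambda\beta t)+\Phi(s-\lambda\beta t)}2,$$

$$\psi_\lambda(s,t)=\nu\beta(Pe+Re'),\qquad\Gamma(\lambda)=\mathbb E\|\psi_\lambda\|.$$

We have $\|\psi_\lambda\|\le\beta(1+|t|)$ and $\mathbb ER=1/2$. Hence $\beta/4\le\Gamma\le2\beta$.

With primes denoting derivatives in $\lambda$, we have $PP'\ge0$ and $|R'|\le\beta|t|$ everywhere. On $\{|s|\le1,\ 1\le t\le2\}$ we also have $PP'/\sqrt{P^2+R^2}\ge c$. So for small $\beta$, $\Gamma'\ge c_1\beta$ with an absolute constant $c_1>0$.

*Reweighting the data.* Write $v_j=(s_j,t_j,\zeta_{1j},\dots,\zeta_{nj})$, and condition on all $s_j,t_j$. For $\eta\in[0,1/2]$, put

$$Q=\exp\Big(\eta^2\beta^2\sum_jt_j^2\Big),\qquad L_i=Q^{-1/2}\exp\Big(-y_i\eta\beta\sum_jt_j\zeta_{ij}\Big),\qquad a_i=\frac{y_iL_i}n.$$

The $L_i$ are independent, with mean $1$ and second moment $Q$. Weighting by $L_i$ shifts the mean of $\zeta_{ij}$ to $-y_i\eta\beta t_j$. So the projection of $A(v_j)a$ onto the span of $e,e'$ has mean $\psi_{1-\eta}(s_j,t_j)$ and total variance at most $\nu^2(1+\beta^2)Q/n$. The remaining coordinates have expected squared norm at most $\nu^2Q/n$. Thus

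$$\mathbb E\|A(v_j)a-\psi_{1-\eta}(s_j,t_j)\|^2\le Q/n,\qquad\mathbb E(\|a\|_1-1)^2\le Q/n. \tag{8}$$

*The margin.* The orthogonal symmetries of the data that preserve or reverse all labels act transitively on the points. By convexity, the uniform $p$ minimizes $N(y\circ p)$. Jensen's inequality and (8) with $\eta=0$ then give $\Gamma(1)\le\gamma\le\Gamma(1)+n^{-1/2}\le3\beta$.

*The sample.* Take $\eta=24\varepsilon/c_1$. With probability $0.9$ we have $\sum_jt_j^2\le10m$. The bounds on $m$ and $n$ then give $Q\le\sqrt n$ and $\sqrt{Q/n}\le\varepsilon\beta$. By (8) and Markov's inequality, with conditional probability $0.8$,

$$N_V(a)\le\frac1m\sum_j\|\psi_{1-\eta}(s_j,t_j)\|+10\varepsilon\beta,\qquad\|a\|_1\ge1-10\varepsilon\beta.$$

Since $m\ge\varepsilon^{-2}$, Chebyshev's inequality bounds the displayed average by $\Gamma(1-\eta)+7\varepsilon\beta$ with probability $0.9$. So with probability at least $0.6$,

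$$\gamma_V\le\frac{N_V(a)}{\|a\|_1}\le\Gamma(1-\eta)+20\varepsilon\beta\le\Gamma(1)-4\varepsilon\beta<(1-\varepsilon)\gamma.\qquad∎$$

### D.3 A PERTURBED CROSS-POLYTOPE

*Proof of Theorem 6.3.* For $s\in\mathbb Z^k$, let $F(s)=\mathbb E|\sum_is_i\xi_i|$, where the $\xi_i$ are independent uniform bits. For integers $x$ we have $|x-1|-2|x|+|x+1|=2\cdot\mathbf 1[x=0]$. Hence, for an integer $B$,

$$F(s,-B-1)-2F(s,-B)+F(s,-B+1)=\Pr\Big[\sum_is_i\xi_i=B\Big].$$

Computing $F$ is therefore as hard as counting subset sum solutions, which is #P-hard. We reduce $F$ to the margin.

*The dataset.* Pad $s\neq0$ with zeros so that $k\ge4$ is a square. Let $t>0$ be rational with $\eta:=t\|s\|_1\le1/2$. In $\mathbb R^{k+1}$ with basis $e_0,\dots,e_k$, put

$$\theta_i=2\arctan(ts_i/2),\qquad e_i'=e_i\cos\theta_i+e_0\sin\theta_i,\qquad u=-k^{-1/2}\sum_{i=1}^ke_i.$$

These are rational unit vectors, and $e_i'-e_i=ts_ie_0+O(t^2s_i^2)$. The points $u,e_1,\dots,e_k$ get label $+1$, and $-u,-e_1',\dots,-e_k'$ get label $-1$.

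For $p\in\Delta$, call the masses of these points $p_0,\dots,p_k$ and $p_0',\dots,p_k'$. Write $g_p(z)=A(z)(y\circ p)$ and $N_t(p)=\mathbb E_z\|g_p\|$. With $\alpha=1/(2k+2\sqrt k)$, we will show that

$$\gamma=\gamma_0+O(k^3\eta^2),\qquad\text{where}\quad\gamma_0=\alpha t\big(F(s)+\|s\|_1/\pi\big). \tag{9}$$

*Upper bound.* Let $p^*$ put mass $\sqrt k\,\alpha$ on each of $\pm u$, and mass $\alpha$ on every other point. With $\xi_i=\mathbf 1[z_i<0]$ and $\xi_i'=\mathbf 1[\langle e_i',z\rangle<0]$,

$$g_{p^*}=\alpha\sum_ie_i(\xi_i'-\xi_i)+\alpha\sum_i(e_i'-e_i)\xi_i'.$$

Let $J$ count the indices with $\xi_i\ne\xi_i'$. Then $\mathbb EJ=\sum_i|\theta_i|/\pi=\eta/\pi+O(\eta^2)$, and $\Pr[J\ge1]\le\eta$. Given $z_0$, the disagreements are independent, with probabilities at most $|z_0\tan\theta_i|$. So $\mathbb EJ(J-1)=O(\eta^2)$, which gives $\mathbb E\sqrt J=\eta/\pi+O(\eta^2)$.

If $J\ge1$, then $\|g_{p^*}\|=\alpha\sqrt J+O(\eta)$. If $J=0$, then $g_{p^*}=\alpha te_0\sum_is_i\xi_i+O(\eta^2)$. Define

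$$\tilde N(p)=\mathbb E_z\big[\|g_p\|\mathbf 1[J\ge1]+|\langle g_p,e_0\rangle|\mathbf 1[J=0]\big]\le N_t(p).$$

Both $N_t(p^*)$ and $\tilde N(p^*)$ equal $\gamma_0+O(\eta^2)$. In particular, $\gamma\le\gamma_0+O(\eta^2)=O(\eta)$.

*Lower bound.* Let $p$ minimize $N_t$. Since $|N_t-N_0|\le2\eta$ on $\Delta$, we have $N_0(p)=O(\eta)$.

At $t=0$, the data consist of $k+1$ antipodal pairs, on lines whose mutual angles are at least $\pi/3$. Give both points of each pair the same representative, and apply Lemma 3.1 to each pair. This yields $|p_i-p_i'|=O(k^2\eta)$ for $0\le i\le k$. The bound $\|\ell\|\le N_0(p)$ from (3) yields

$$\big|p_i+p_i'-(p_0+p_0')/\sqrt k\big|=O(\eta)\qquad(1\le i\le k).$$

As the masses sum to one, these estimates imply $\|p-p^*\|_1=O(k^3\eta)$.

The function $\tilde N$ is $2\eta$-Lipschitz in the $\ell_1$ norm, because $\Pr[J\ge1]\le\eta$ and every data point has $e_0$-coordinate at most $\eta$ in absolute value. Therefore $\gamma\ge\tilde N(p)\ge\tilde N(p^*)-O(k^3\eta^2)$. This proves (9).

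*Decoding.* By (9),

$$F(s)=\frac\gamma{\alpha t}-\frac{\|s\|_1}\pi+O\big(k^4t\|s\|_1^2\big).$$

Choose $t=c\,2^{-k}k^{-4}\|s\|_1^{-2}$ with a small rational $c$. The dataset then has polynomial bit length. Since $\gamma\le1$, a polynomially large $b$ determines $F(s)$ within $2^{-k-2}$. As $F(s)$ is a multiple of $2^{-k}$, rounding recovers it exactly. ∎
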